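# The Privacy Bound for Forward Learning: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-learning algorithms estimate gradients from random perturbations, and it is tempting to count this randomness as privacy noise. The main theorem of Feng et al. (2025) does so, asserting a Rényi differential privacy (RDP) bound for their algorithm DP-ULR. **That theorem is false as stated, so it cannot be proved at full strength.** We refute it with a one-parameter model that meets all its hypotheses. We then give a short, self-contained proof of what survives. The bound holds for the underlying Sampled with Rejection Gaussian Mechanism, with the original constants, in both directions of adjacency, and without one of the two restrictions on the Rényi order. The originally claimed privacy cost follows for a corrected DP-ULR that adds noise after clipping. The proof rests on one derivative formula and one coupling of batch sizes. It quotes no theorem on privacy amplification.

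## 1. Introduction

Differential privacy (DP) limits what a trained model reveals about any one training example. DP-SGD (Abadi et al., 2016) achieves it by sampling a batch, clipping each gradient, and adding Gaussian noise to the sum.

Likelihood ratio methods (Jiang et al., 2023) replace backpropagation by noisy forward passes, so their gradient estimates are already random. DP-ULR (Feng et al., 2025) aims to obtain privacy from this randomness. It rejects small batches and tunes the perturbations so that the batch estimate has enough variance in every direction. Its privacy cost is claimed to equal the closed-form DP-SGD cost of Mironov et al. (2019), plus a small charge for rejection.

However, a lower bound on the variance does not prevent the variance itself from revealing an example. This raises a question: *for which mechanism does the claimed bound hold, and how little is needed to prove it?* Our contributions are the following.

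- We show that DP-ULR satisfies no finite RDP bound in terms of the parameters in its main theorem. The Gaussian model used in the original proof fails too.
- We prove the privacy theorem of Feng et al. for the Sampled with Rejection Gaussian Mechanism at full strength, under weaker hypotheses. This includes a direction of adjacency that their argument leaves unproved.
- We replace the theorem of Mironov et al., on which that argument depends, by an elementary differential inequality.
- We correct DP-ULR so that the claimed privacy cost holds.

## 2. Background and Related Work

### 2.1. Differential Privacy

Two datasets are *adjacent* if one is the other with a single example added. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D')\in U]\le e^\epsilon\Pr[\mathcal M(D)\in U]+\delta$ for all adjacent $D,D'$ and all events $U$.

**Definition 2.1** (RDP; Mironov, 2017)**.** For $\alpha>1$, write
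$$\mathrm D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\int Q^\alpha P^{1-\alpha}.$$
A mechanism is $(\alpha,\gamma)$-RDP if $\mathrm D_\alpha(\mathcal M(D')\|\mathcal M(D))\le\gamma$ for every ordered adjacent pair.

We quote only the following facts about privacy.

**Proposition 2.2** (Mironov, 2017)**.** *Post-processing preserves RDP. An adaptive composition of $T$ mechanisms, each $(\alpha,\gamma)$-RDP, is $(\alpha,T\gamma)$-RDP. An $(\alpha,\gamma)$-RDP mechanism is $\big(\gamma+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP for all $0<\delta<1$.*

### 2.2. Subsampling in Private Deep Learning

Abadi et al. (2016) and Mironov et al. (2019) reduce Poisson sampling to a comparison between one Gaussian and a mixture of two. We use the same convexity reduction. The normalizing factor for rejection, and the step of discarding some batches in one direction of adjacency, come from Feng et al. (2025).

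The closest precedent for our coupling is Ganesh (2025), who studies truncation of large batches. He couples batches through a random ordering and separates components of sensitivity one and two. We use both devices. Feldman et al. (2026) avoid this doubling of sensitivity by inserting dummy examples. Rejection poses a further problem, because the components have different weights on the two datasets.

### 2.3. Forward Learning

Private zeroth-order methods usually add explicit noise (Tang et al., 2024; Zhang et al., 2024). Gupta et al. (2025) show that the internal randomness of a broad class of zeroth-order estimators is not private. Their basic example uses a dataset on which the estimator vanishes, which the full-rank assumption of DP-ULR excludes. Our example satisfies that assumption.

## 3. Methodology

Section 3.1 fixes notation, and Section 3.2 describes the original and corrected algorithms. Section 3.3 states the results, which are proved in Appendices A and B. Section 3.4 compares the proofs.

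### 3.1. Preliminaries

Every dataset has at least $\bar N$ examples. *Sampling with rejection* includes each example independently with probability $q$, and starts again whenever the batch has fewer than $N_B$ examples. Put
$$A=\ln\Big(1+\frac1{q(\alpha-1)}\Big),\qquad \bar r=\frac{q\Pr[\mathrm{Bin}(\bar N,q)=N_B-1]}{\Pr[\mathrm{Bin}(\bar N,q)\ge N_B]}.$$
For a noise level $\sigma$, our hypotheses are
$$1\le N_B\le q\bar N,\qquad q\le\tfrac15,\qquad\sigma\ge4,\qquad 1<\alpha\le\tfrac12\sigma^2A-2\ln\sigma.\tag{1}$$
Feng et al. assume in addition that
$$\alpha\le\frac{\frac12\sigma^2A^2-\ln5-2\ln\sigma}{A+\ln(q\alpha)+1/(2\sigma^2)}.\tag{2}$$

### 3.2. DP-ULR Algorithm and Its Correction

**Original algorithm.** Each step draws a batch $B$ by sampling with rejection. (We use the rate $q$ of the original text and theorem; the pseudocode there prints $N_B/N$.) For each module and each $d\in B$, noise $z\sim\mathcal N(0,\sigma_z^2\mathbb I)$ is added to the module's output. If $\mathcal L$ is the resulting loss and $J_d$ is the Jacobian of that output in the module's parameters, the gradient proxy is $\sigma_z^{-2}J_d^\top z\,\mathcal L$. The average of $K$ independent proxies is clipped to norm $C$, giving $g(d)$. The parameters then move by $-\frac{\eta}{N_B}\sum_{d\in B}g(d)$.

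**Privacy controller.** The summed covariance of the proxies is assumed to have full rank on all large enough batches. With $\mathcal L_0(d)$ the noiseless loss and $\sigma_0$ a target noise level, $\sigma_z$ is chosen to satisfy
$$\sigma_z^2\le\frac{\lambda_{\min}\big(\sum_{d\in B}\mathcal L_0(d)^2J_d^\top J_d\big)}{KC^2\sigma_0^2}.\tag{3}$$

**Correction.** Algorithm 1 makes three changes. An example's perturbation scale does not depend on the rest of the batch. Clipping applies to all modules together. Gaussian noise is added after clipping, as in DP-SGD.

> **Algorithm 1 (Corrected DP-ULR).** Choose $\theta_0$ independently of the data. For $t=0,\dots,T-1$:
>
> 1. Draw $B_t$ by sampling with rejection.
> 2. For each $d\in B_t$ and each module, average $K$ fresh proxies, with $\sigma_z$ depending on the data only through $\theta_t$ and $d$.
> 3. Concatenate these averages over the modules and clip to norm $C$, giving $g_t(d)$.
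> 4. Set $\theta_{t+1}=\theta_t-\frac{\eta_t}{N_B}\big(\sum_{d\in B_t}g_t(d)+\mathcal N(0,C^2\sigma_0^2\mathbb I)\big)$.
>
> Output $\theta_T$.

### 3.3. Differential Privacy of the Two Algorithms

**Definition 3.1** (Feng et al., 2025)**.** The *Sampled with Rejection Gaussian Mechanism* (SRGM) draws $B$ by sampling with rejection and returns $f(B)+\mathcal N(0,\sigma^2\mathbb I)$. The function $f$ has *sensitivity 1* if adding one example changes its value by at most 1 in Euclidean norm.

**Theorem 3.2.** *Under (1), SRGM applied to any function of sensitivity 1 is $(\alpha,\gamma)$-RDP with*
$$\gamma=\ln(1+\bar r)+\frac{2q^2\alpha}{\sigma^2}\ \le\ \bar r+\frac{2q^2\alpha}{\sigma^2}.$$

This contains the SRGM theorem of Feng et al. and does not need (2). Their main theorem asserts that, under (3) and under (1)–(2) with $\sigma=\sigma_0$, the original DP-ULR run for $T$ steps is $(\alpha,\gamma)$-RDP with
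$$\gamma=T\bar r+\frac{2Tq^2\alpha}{\sigma_0^2}.\tag{4}$$
This already fails for $T=1$.

**Theorem 3.3.** *Fix parameters satisfying (1) with $\sigma=\sigma_0$, any $K\ge1$ and $C>0$, and any data-independent law for a scalar $\theta_0$. There is a one-parameter model, with inputs in $(0,1]$ and satisfying the full-rank assumption, with the following property. For every $\epsilon>0$ there is a learning rate for which one step of the original DP-ULR, with equality in (3), is not $(\epsilon,q/2)$-DP.*

The cost (4) does not involve the learning rate. By Proposition 2.2 it would give $(\epsilon,q/2)$-DP with a single finite $\epsilon$ for all learning rates, contradicting Theorem 3.3. The correction restores it.

**Theorem 3.4.** *Under (1) with $\sigma=\sigma_0$, Algorithm 1 is $(\alpha,\gamma)$-RDP with $\gamma$ given by (4). Neither (2), (3), nor a rank assumption is needed.*

### 3.4. Earlier Proof *vs.* Present Proof

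**The invalid step.** The earlier proof models each example's contribution as a Gaussian. It then treats the inclusion of an example as a translation of the batch distribution, which drops that example's covariance. Proposition A.1 shows that the resulting statement is false. Anisotropy alone is harmless: by post-processing, Theorem 3.2 extends to any fixed covariance $\Sigma\succeq\sigma^2\mathbb I$. The obstacle is dependence of the covariance on the data.

**The Gaussian estimate.** The earlier proof invokes Theorem 11 of Mironov et al. (2019). That result is proved through a comparison theorem for the two directions of divergence, a split of the integral, a symmetrized Taylor bound, and a tail estimate with three cases, one of which produces (2). Here the single identity (6) treats both directions, and no tail estimate occurs. For ordinary Poisson sampling it also lowers the constant 2 to 0.6 (Lemma B.2(i)).

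**The second direction.** Let $P$ and $Q$ be the output densities on the smaller and larger dataset. Feng et al. bound $\mathrm D_\alpha(P\|Q)$ by discarding part of $Q$, and describe the reverse direction as similar. Discarding mass gives no upper bound when $Q$ is in the numerator. Lemma B.3 instead spreads that mass over the smallest batches.

## 4. Conclusions

A lower bound on the variance of a forward-learning estimator does not make it private, and the main theorem for DP-ULR fails for this reason. The proposed cost of rejection sampling is nevertheless correct for additive Gaussian noise, and it has an elementary proof. Appendix C records the limits of these results.

## A. Counterexamples for the Original DP-ULR

### A.1. List of Symbols

| Symbol | Meaning |
|---|---|
| $D$, $D'=D\cup\{d_*\}$ | adjacent datasets, with $D$ of size $N\ge\bar N$ |
| $m$ | the rejection threshold $N_B$ |
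| $p_n$, $S_n$ | $\Pr[\mathrm{Bin}(N,q)=n]$ and $\Pr[\mathrm{Bin}(N,q)\ge n]$ |
| $r$ | $q\,p_{m-1}/S_m$ |
| $\lambda$, $\beta$ | $\alpha-1$ and $q^2\alpha/\sigma^2$ |

A proposed batch is accepted with probability $S_m$ on $D$. On $D'$ the probability is
$$(1-q)S_m+qS_{m-1}=(1+r)S_m.$$

### A.2. Proof of Theorem 3.3

Take the model $x\mapsto\theta x$ with $x\in(0,1]$ and the constant loss 1. Every proxy has positive variance, so the full-rank assumption holds. With equality in (3), the sum of the clipped estimates is exactly
$$W=\sum_{i\in B}\operatorname{clip}_{[-C,C]}\Bigg(\frac{C\sigma_0\,x_iZ_i}{\big(\sum_{j\in B}x_j^2\big)^{1/2}}\Bigg),$$
where the $Z_i$ are standard Gaussians, independent of each other and of $B$. Let $D$ consist of $N$ examples with a common input $\xi$ and distinct labels. Let $d_*$ have input 1.

**On $D$.** The law of $W$ does not depend on $\xi$. The open sets
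$$U_\kappa=\{y:\ 0<\big||y|-C\big|<\kappa\}$$
decrease to the empty set as $\kappa\downarrow0$. Fix $\kappa$ with $e^\epsilon\Pr_D[W\in U_\kappa]<0.001q$.

**On $D'$.** The batch contains $d_*$ and at least one other example with probability at least
$$q\,S_{\max(m-1,1)}/S_{m-1}\ \ge\ qS_1\ \ge\ q(1-e^{-1}),$$
because $qN\ge1$. Independently, $|Z_*|>1/4\ge1/\sigma_0$ with probability above $0.8$. Both events therefore occur with probability above $0.505q$.

When they do, $d_*$ contributes exactly $\pm C$ for all small enough $\xi$. The other examples are then unclipped, and their total is almost surely nonzero and tends to 0 with $\xi$. So $W\in U_\kappa$ for all small enough $\xi$. By Fatou's lemma we can fix $\xi>0$ with
$$\Pr\nolimits_{D'}[W\in U_\kappa]>0.504q>e^\epsilon\Pr\nolimits_D[W\in U_\kappa]+q/2.$$

**Removing the initialization.** As $\eta\to\infty$, the rescaled output $-N_B\theta_1/\eta=W-N_B\theta_0/\eta$ tends to $W$. Suppose the step were $(\epsilon,q/2)$-DP for every $\eta$. Bounded convergence would give
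$$\mathbb E_{D'}\psi(W)\le e^\epsilon\,\mathbb E_D\psi(W)+q/2$$
for every continuous $\psi:\mathbb R\to[0,1]$. Letting $\psi$ increase to the indicator of the open set $U_\kappa$ gives a contradiction. ∎

The constant loss makes the unclipped estimates exactly Gaussian, with exactly the variance that the controller predicts.

### A.3. The Gaussian Model

The general theorem in Appendix B of Feng et al. omits clipping. Each sampled example contributes an independent $\mathcal N(\nu_d,\Sigma_d)$ with $\|\nu_d\|\le1$, and every accepted batch satisfies $\sum_{d\in B}\Sigma_d\succeq\sigma^2\mathbb I$. That theorem fails by the familiar obstruction for Gaussians of unequal variance (see van Erven and Harremoës, 2014).

**Proposition A.1.** *In this model the divergence of the summed output can be infinite, for any $\alpha>1$.*

*Proof.* Work in one dimension with all means zero. Give each example of $D$ variance $\sigma^2$, and give $d_*$ variance $V=\alpha N\sigma^2/\lambda$. The output densities on $D$ and $D'$ satisfy $P(y)\le c_1e^{-y^2/(2N\sigma^2)}$ and $Q(y)\ge c_2e^{-y^2/(2V)}$ for some $c_1,c_2>0$. Hence $Q^\alpha P^{1-\alpha}\ge c_2^\alpha c_1^{1-\alpha}$ on all of $\mathbb R$. ∎

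## B. Differential Privacy of SRGM and Corrected DP-ULR

Assume (1) throughout. For $a\in\{\alpha,1-\alpha\}$, let $I_a(Q,P)=\int Q^aP^{1-a}$. This functional is jointly convex, since its integrand is the perspective of the convex function $x^a$. Moreover,
$$I_\alpha(Q,P)=e^{\lambda\mathrm D_\alpha(Q\|P)},\qquad I_{1-\alpha}(Q,P)=e^{\lambda\mathrm D_\alpha(P\|Q)}.$$

### B.1. The Range of Parameters

**Lemma B.1.** *We have (a) $\lambda\beta\le\frac1{10}$ and (b) $\beta\le\frac q{16}\le\frac1{80}$. Also, (c) if $k=\alpha-2>0$ and $0\le\tau\le4/\sigma^2$, then*
$$qk\,e^{k\tau/2}(e^{2\tau}-1)\le\sigma^2\tau/8.$$

*Proof.* Since $2\ln\sigma>8/3$, condition (1) gives $A\ge2(\alpha+\frac83)/\sigma^2$.

(a) As $A\le1/(q\lambda)$, we get $\lambda\beta\le q^2\lambda A/2\le q/2$.

(b) If $\alpha\le5$, then $\beta/q\le\alpha/80\le1/16$. If $\alpha\ge5$, then
$$qA\le2q\sinh(A/2)=\frac1{\sqrt{\lambda(\lambda+1/q)}}\le\frac1{\sqrt{(\alpha-1)(\alpha+4)}}\le\frac1{\alpha+1},$$
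so $\beta/q\le\frac{\alpha}{2(\alpha+1)(\alpha+2)}\le\frac1{2(\alpha+3)}\le\frac1{16}$.

(c) The left side divided by $\tau$ increases with $\tau$, so take $\tau=4/\sigma^2\le\frac14$. Then $A\ge k\tau/2+7\tau/3$. Put $E=e^{2\tau}-1$. Convexity of the exponential gives $E\le8\tau/3$ and $e^{7\tau/3}-1\ge7E/6$. Also
$$1-e^{-k\tau/2}\ge\frac{k\tau}{2+k\tau}\ge\frac{3kE}{2(k+8)}.$$
Adding the two lower bounds,
$$\frac{e^{-k\tau/2}}{q(k+1)}=e^{-k\tau/2}(e^A-1)\ge\Big(\frac76+\frac{3k}{2(k+8)}\Big)E\ge\frac{2k}{k+1}E.$$
The last inequality is equivalent to $(k-3)^2+5\ge0$. Thus $qke^{k\tau/2}E\le\frac12=\sigma^2\tau/8$. ∎

### B.2. Moments of a Gaussian Mixture

For $0<\rho<1$, $\tau\ge0$ and a standard Gaussian $Z$, set
$$Y=e^{\sqrt\tau Z-\tau/2},\qquad X=1-\rho+\rho Y,\qquad F_a(\rho,\tau)=\mathbb EX^a.$$
Note that $\mathbb EY^j=e^{\tau j(j-1)/2}$ for all real $j$.

Let $\phi_B$ be the density of $\mathcal N(f(B),\sigma^2\mathbb I)$. Under $\phi_B$, the ratio $\phi_{B'}/\phi_B$ has the law of $Y$ with $\tau=\|f(B')-f(B)\|^2/\sigma^2$. For this $\tau$,
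$$I_a\big((1-\rho)\phi_B+\rho\phi_{B'},\ \phi_B\big)=F_a(\rho,\tau).\tag{5}$$

Gaussian integration by parts gives the standard identity
$$\frac{d}{d\tau}\mathbb Eg(Y)=\mathbb E\Big[Yg'(Y)\Big(\frac Z{2\sqrt\tau}-\frac12\Big)\Big]=\frac12\mathbb E[Y^2g''(Y)],$$
which is Itô's formula for geometric Brownian motion. It applies to $g(Y)=X^a$, because $X\ge1-\rho$ and $Y$ has all moments. Both values of $a$ have $a(a-1)=\alpha\lambda$, so
$$\partial_\tau F_a=\tfrac12\alpha\lambda\rho^2\,\mathbb E[X^{a-2}Y^2],\qquad F_a(\rho,0)=1.\tag{6}$$
In particular, $F_a\ge1$ and $F_a$ increases with $\tau$.

**Lemma B.2.**

*(i) For both values of $a$, $\ F_a(q,1/\sigma^2)\le e^{0.6\lambda\beta}$.*

*(ii) If $2\beta\le s\le q$ and $0<\rho\le q+s$, then $F_\alpha(\rho,4/\sigma^2)\le e^{2\lambda\beta}(1+s)^\lambda$.*

*Proof.* We bound the expectation in (6) and integrate.

**Exponents $a\le2$.** The AM–GM inequality gives $X\ge Y^\rho$. With $y=\rho(2-a)\ge0$,
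$$\mathbb E[X^{a-2}Y^2]\le\mathbb EY^{2-y}=e^{\tau(1-y)(2-y)/2}.\tag{7}$$
Take $a=1-\alpha$, $\rho=q$ and $\tau\le1/\sigma^2$. By Lemma B.1(a,b), the exponent is at most
$$\frac1{16}+\frac{q^2(\alpha+1)^2}{2\sigma^2}\le\frac1{16}+\frac{(\lambda+4)\beta}2\le0.1375<\ln1.2.$$
Integrating (6) gives $F_{1-\alpha}(q,1/\sigma^2)\le1+0.6\lambda\beta$, which proves (i) for this $a$.

**Exponent $a=\alpha$.** Let $\rho\le cq$ with $1\le c\le2$, and let $\tau\le4/\sigma^2$. We claim that
$$\mathbb E[X^{\alpha-2}Y^2]\le F_\alpha\,e^{\tau+c\sigma^2\tau/8}.\tag{8}$$
For $\alpha\le2$ this follows from (7), since then $0\le y\le1$. For $k=\alpha-2>0$, shift $Z$ by $2\sqrt\tau$ to absorb the factor $Y^2$, and apply Minkowski's inequality in $L^{k+1}$:
$$\begin{aligned}\mathbb E[X^kY^2]&=e^\tau\,\mathbb E\big(X+\rho(e^{2\tau}-1)Y\big)^k\\&\le e^\tau\big(\|X\|_{k+1}+\rho(e^{2\tau}-1)e^{k\tau/2}\big)^k\\&\le e^\tau F_\alpha\exp\big(k\rho(e^{2\tau}-1)e^{k\tau/2}\big).\end{aligned}$$
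The last line uses $1\le\|X\|_{k+1}\le\|X\|_\alpha$. Lemma B.1(c) now gives (8).

**Integration.** Since $\sigma^2\ge16$, (6) and (8) give
$$\partial_\tau\ln F_\alpha\le\tfrac12\alpha\lambda c^2q^2e^{(1+2c)\sigma^2\tau/16}.$$
Let $G(x)=\int_0^1e^{xv}dv=(e^x-1)/x$. For $\Delta\in\{1,2\}$ we obtain
$$\ln F_\alpha(\rho,\Delta^2/\sigma^2)\le\tfrac12\lambda\beta\,c^2\Delta^2\,G\big((1+2c)\Delta^2/16\big).$$
Taking $c=\Delta=1$ completes (i), as $G(3/16)<1.2$.

For (ii), take $\Delta=2$ and $c=1+s/q$. With $\Psi(c)=2c^2G((1+2c)/4)$, it remains to show
$$\beta\,\Psi(1+s/q)\le2\beta+\ln(1+s).$$
The function $\Psi$ is increasing and convex, and the right side is concave in $s$. So it suffices to check the endpoints, for which we use Lemma B.1(b).

- At $s=2\beta\le\min(q/8,1/40)$, the left side is at most $\beta\Psi(9/8)<3.91\beta$. The right side is at least $2\beta+0.98s=3.96\beta$.
- At $s=q$, the left side is $\beta\Psi(2)<16\beta\le2\beta+7q/8\le2\beta+\ln(1+q)$.

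The two bounds on $\Psi$ follow from $e^{13/16}<2.254$ and $e^{5/4}<3.5$. ∎

### B.3. Coupling the Batches

Let $P$ and $Q$ be the output densities of SRGM on $D$ and $D'$.

**Lemma B.3.** *We have $0<r\le\min(\bar r,q)$ and*
$$I_{1-\alpha}(Q,P)\le(1+r)^\lambda F_{1-\alpha}(q,1/\sigma^2).\tag{9}$$
*For every $s\ge r$, with $w=r/s$,*
$$(1+r)^\alpha I_\alpha(Q,P)\le(1-w)F_\alpha\Big(q,\frac1{\sigma^2}\Big)+w(1+s)^\alpha F_\alpha\Big(\frac{q+s}{1+s},\frac4{\sigma^2}\Big).\tag{10}$$

*Proof.* **Binomial tails.** For $1\le n\le N$,
$$\frac{S_n}{p_{n-1}}=\sum_{j\ge0}\ \prod_{i=n}^{n+j}\frac{q\,(N-i+1)_+}{(1-q)\,i}.$$
Each term is nondecreasing in $N$ and nonincreasing in $n$. At $n=m$ the first term is at least 1, because $m\le qN$. These three facts give, with $b=1+r/q=S_{m-1}/S_m$,
$$r\le\bar r,\qquad S_{n-1}\ge bS_n\ \ (m\le n\le N),\qquad r\le q.$$

**A common representation.** Order $D$ uniformly at random. For $0<u\le b$, let $n(u)=\max\{n:S_n\ge uS_m\}$. Let $B_u$ consist of the first $n(u)$ examples, and put $B_u^*=B_u\cup\{d_*\}$.

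Each size $n\ge m-1$ occupies an interval of length $p_n/S_m$. The sizes $n\ge m$ fill $(0,1]$, and the size $m-1$ fills $(1,b]$. Writing $\mathbb E$ for the average over orderings, the acceptance probabilities in Appendix A.1 give
$$P=\mathbb E\int_0^1\phi_{B_u}\,du,\qquad(1+r)Q=(1-q)P+q\,\mathbb E\int_0^b\phi_{B_u^*}\,du.$$

**First direction.** Dropping $(1,b]$ gives
$$(1+r)Q\ge\mathbb E\int_0^1\big[(1-q)\phi_{B_u}+q\phi_{B_u^*}\big]du.$$
The functional $I_{1-\alpha}$ is decreasing and homogeneous of degree $-\lambda$ in its first argument. Joint convexity, (5), and monotonicity in $\tau$ now give (9).

**Second direction.** Let $u\mapsto u'$ be the increasing affine map from $(1-w,1]$ onto $(1-w,b]$. Its slope is $1+s/q$, so a change of variables gives
$$(1+r)Q=\mathbb E\int_0^{1-w}\big[(1-q)\phi_{B_u}+q\phi_{B_u^*}\big]du+\mathbb E\int_{1-w}^1\big[(1-q)\phi_{B_u}+(q+s)\phi_{B_{u'}^*}\big]du.$$
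The inequalities $u\le u'\le bu$ hold at both endpoints, and hence throughout. It follows that
$$S_{n(u)-1}\ge bS_{n(u)}\ge buS_m\ge u'S_m,$$
so $n(u')\in\{n(u)-1,n(u)\}$. Thus $B_{u'}^*$ arises from $B_u$ by one insertion and at most one deletion, and $\|f(B_{u'}^*)-f(B_u)\|\le2$.

The second bracket is $1+s$ times a mixture with weight $\rho=(q+s)/(1+s)$. Joint convexity, (5), and monotonicity in $\tau$ give (10). ∎

### B.4. Proofs of the Privacy Bounds

*Proof of Theorem 3.2.* By (9) and Lemma B.2(i),
$$\mathrm D_\alpha(P\|Q)\le\ln(1+r)+0.6\beta.$$
For the other direction, take $s=\max(r,2\beta)\le q$ in (10), and put $h(x)=e^{2\lambda\beta}(1+x)^{2\lambda+1}$. Lemma B.2 gives
$$(1+r)^\alpha I_\alpha(Q,P)\le(1-w)e^{0.6\lambda\beta}+w\,h(s).$$
We show that the right side is at most $h(r)$. If $s=r$, then $w=1$ and equality holds. Otherwise $s=2\beta$. Since $r=ws$ and the convex function $h$ lies above its tangent at $s$,
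$$h(r)\ge w\,h(s)+(1-w)\big(h(s)-sh'(s)\big).$$
By Lemma B.1, $s\le1/40$ and $z:=2\lambda s=4\lambda\beta\le0.4$. In these ranges $\ln(1+s)\ge0.98s$ and $\ln(1-z)\ge-1.3z$. Therefore
$$h(s)-sh'(s)=e^{2\lambda\beta}(1+s)^{2\lambda}(1-z)\ge e^{2\lambda\beta-0.32z}=e^{0.72\lambda\beta}\ge e^{0.6\lambda\beta},$$
as required. Dividing $h(r)$ by $(1+r)^\alpha$ gives
$$\mathrm D_\alpha(Q\|P)\le\ln(1+r)+2\beta.$$
Since $r\le\bar r$, both directions obey the stated bound. ∎

*Proof of Theorem 3.4.* Fix a step and condition on the previous iterates. Draw the forward perturbations for all examples of $D'$ in advance, independently of the batch, and use the same ones on $D$. Step 2 of Algorithm 1 allows this.

Given the perturbations, $f(B)=C^{-1}\sum_{d\in B}g_t(d)$ is a deterministic function of sensitivity 1. The update is a post-processing of SRGM for this $f$ with $\sigma=\sigma_0$, so Theorem 3.2 applies. Its bound does not depend on the perturbations, and joint convexity of $I_a$ preserves it when they are averaged out. Composing the $T$ steps by Proposition 2.2 gives (4). ∎

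## C. Limitations and Future Work

Theorem 3.4 concerns a modified algorithm. Algorithm 1 needs no backpropagation, but its privacy comes from added noise, so it does not achieve the original aim of privacy from the forward perturbations alone.

Theorem 3.3 is a worst-case statement. It uses a constant loss and, when the initialization is hidden, a large learning rate. This refutes the stated guarantee, but it does not measure the leakage in the experiments of Feng et al., and we report no experiments. We leave open whether stronger assumptions on how the estimator's distribution varies between adjacent datasets would let forward perturbations replace part of the added noise.
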